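# Selling Bidding Limits: The Optimal Auction under Covert Customer Search with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the revenue maximization problem of a seller of identical units who faces several unit-demand customers, each of whom can shop elsewhere. A customer's utility from an outside alternative is a fixed fraction of his private valuation plus a shock that he can learn at a cost, and he may end up buying nothing. We assume that valuations and shocks are independent, that their distributions and the search costs are known, and that the seller can contract before search begins. Search is covert, has perfect recall, and can be resumed after the sale. When valuations have increasing failure rates, the following auction is optimal among all dynamic mechanisms with finitely many rounds. Each customer pays a nonrefundable deposit, which buys him a bidding limit and fixes a premium to be added to his price. An ascending clock auction follows, during which customers search as they please. When customers search for a lower price on the same product, the premiums vanish and the result holds for every valuation distribution with a positive density. The usual first-order revenue bound is not attainable in general. We obtain a tight bound by showing that, when outside utilities rise with the valuation, a customer in any mechanism is most likely to consume the seller's product when his search would find nothing worth buying.

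*Key words:* search theory; dynamic mechanism design; optimal auction; ironing; option contract

## 1. Introduction

A bidder for a used car or a piece of equipment rarely treats the auction as his only opportunity. While the bidding is under way he can call dealers, and how long he stays depends on what they quote. The seller sees neither the calls nor the quotes. If she sells before the customers search, some units go to customers who would have found a good substitute. If she sells afterwards, the customers know more and keep more of the surplus. How should she sell?

For a single customer, Hu and Xiao (2025) show that a menu of American options is optimal. Their analysis leaves two issues open. The first is scarcity. With several customers and limited stock, whether one customer should search depends on what the others have found.

The second is search for the same product, or for a close substitute. Hu and Xiao allow outside utilities $\gamma u+\varepsilon$, where $u$ is the valuation for the seller's product, but require $\varepsilon\ge0$, so that every alternative is better than buying nothing. They point out that the tightness of their revenue bound depends on this restriction. It excludes the classical case of *price search*, in which $\gamma=1$ and $-\varepsilon$ is a price.

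We address both issues when search is covert and has perfect recall. Theorem 1 gives the optimal mechanism for any numbers of customers and units, any $\gamma\in[0,1]$, and independent, heterogeneous alternatives with shocks of either sign. Each customer chooses a deposit, and a larger deposit buys a higher *bidding limit* and a lower *premium*. The seller then runs an ascending clock auction. A customer is removed when the clock reaches his limit, even if he is willing to pay more. For $\gamma<1$ we assume increasing failure rates, as Hu and Xiao do. For price search we need no regularity condition, so the theorem extends the optimal auction of Myerson (1981), ironing included, to customers who shop around.

The difficulty is that the first-order approach fails. A customer who finds nothing has the highest willingness to pay, but serving him is also the most costly in information rent. The first-order solution would sometimes withhold the product from him and sell it to the same customer after a more successful search. If search consisted of one free draw, static incentive compatibility would rule this out. With sequential search the matter is less clear. The seller can question the customer after every draw, offer lotteries, and delay or leak news about his rivals, while he chooses privately what to inspect and when.

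Our main technical result, Lemma 4, shows that none of these devices helps. In any mechanism, the customer's continuation value is a convex function of the value of searching on his own. The slope of that function evolves as a submartingale, and this yields the constraint needed for a tight bound.

Our model and that of Hu and Xiao are not nested. They allow imperfect recall and tie one search to each period. We require perfect recall and let customers search at their own pace, so that remaining in the mechanism is no evidence of having searched. Appendix C shows that the theorem can fail if inspections are verifiable.

Section 2 reviews the literature. Section 3 presents the model and the first-best benchmark. Section 4 derives the optimal mechanism, and Section 5 studies its properties. All proofs are in the appendices.

## 2. Literature Review

**Selling to a searching customer.** Armstrong and Zhou (2016) study search deterrence with one buyer and one outside option, and Hu and Xiao (2025) treat many periods of search. Lu and Wang (2021) study price search with one buyer and two stages. They find that the seller cannot replicate the observable-search benchmark when the outside price is private, and that she then completes the sale in the first stage.

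The closest work with several buyers is Che, Li, Lu and Zheng (2022). In their model the winner may default after receiving an outside offer, and the optimal mechanism is a second-price auction with a reserve price and a deposit that prevents default. In ours, customers search sequentially and independently, and the optimal mechanism uses their findings to select the winners.

**Dynamic mechanism design.** The first-order approach is developed by Courty and Li (2000), Eső and Szentes (2007), Kakade, Lobel and Nazerzadeh (2013), and Pavan, Segal and Toikka (2014). Battaglini and Lamba (2019) study its limits. Our premiums are those of the handicap auction of Eső and Szentes, and for $\gamma=0$ our mechanism is an ascending version of that auction. The new elements are the bidding limits and the proof of optimality where the first-order approach fails. We define the limits through a family of monopoly problems, in the spirit of Bulow and Roberts (1989) and of the generalized ironing of Toikka (2011).

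**Auctions with costly inspection.** We use the search model of Weitzman (1979) and the capped-value argument of Kleinberg, Waggoner and Weyl (2016). They show that descending prices coordinate inspection of the *item for sale*, while ascending prices can do so very badly. Inspection of *alternatives* to the item calls for ascending prices. Compte and Jehiel (2007) identify a related advantage of ascending formats when bidders can learn their values during the auction.

## 3. Model

### 3.1. Customers and Search

A seller with $m$ identical units and zero cost faces $n$ risk-neutral customers with unit demand. All the primitives below may differ across customers, and we drop the customer index $i$ when possible. We write $\vee$ for maximum and $\wedge$ for minimum, and use "increasing" and "decreasing" in the weak sense.

A customer privately knows his valuation $u\in[0,1]$, which has distribution $F$ and density $f>0$. Let $\bar F=1-F$, $h=\bar F/f$ and $\lambda(u)=u-h(u)$. He has a finite nonempty set $J$ of outside alternatives. Alternative $j$ yields net utility
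$$v_j=\gamma u+\varepsilon_j,$$
where $\gamma\in[0,1]$ and $\varepsilon_j$ is a bounded random variable. All valuations and shocks are mutually independent.

The customer learns $\varepsilon_j$ by inspecting $j$ at cost $s_j\ge0$, and he may inspect in any order. At the end he consumes one of the following: the seller's product, if he holds a unit; any inspected alternative; or nothing, which yields zero. His payoff is his consumption utility less search costs and payments. The distributions, the search costs and $\gamma$ are common knowledge.

**Assumption 1.** *For each customer, either $\gamma=1$ or $F$ has an increasing failure rate. Equivalently, $p(u):=(1-\gamma)h(u)$ is decreasing.*

Let $r_j$ be the smallest solution of $\mathbb E(\varepsilon_j-r_j)^+=s_j$, and call $\gamma u+r_j$ the *index* of $j$. *Weitzman's rule* inspects alternatives in decreasing order of index as long as the next index exceeds the best utility in hand, and then takes the best option.

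Put $\kappa_j=\varepsilon_j\wedge r_j$ and $W=\max_{j\in J}\kappa_j$, where the maximum includes alternatives that are never inspected. We say that *search fails* if $\gamma u+W\le0$. Define
$$\underline U(u)=\mathbb E(\gamma u+W)^+,\qquad \theta(u)=u-(\gamma u+W)^+,\qquad \pi(u)=\mathbb P(\gamma u+W\le 0).$$
The random variable $\theta(u)$ is the customer's effective willingness to pay. It takes its largest possible value, $u$, exactly when search fails.

### 3.2. Mechanisms

The seller commits to a mechanism with a finite number of rounds. In each round she sends every customer a private signal, which may be random and may depend on all earlier communication. The customer makes any inspections he wishes and then replies with a message. After the last round the seller allocates at most $m$ units and charges bounded payments of either sign. Each customer may then inspect any remaining alternatives before he consumes. Signal and message spaces are arbitrary Borel spaces, and all rules and strategies are measurable.

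We allow a signal to restrict which alternatives may be inspected in the current round. This covers exploding offers, and our optimal mechanism uses it only to collect deposits before search begins. The seller can neither observe nor compel an inspection.

The seller chooses a mechanism and a Bayes–Nash equilibrium to maximize expected revenue. Every type must receive at least the payoff he would get by searching on his own.

### 3.3. First-Best Benchmark

Let $X$ indicate that the customer consumes the seller's product. The first lemma adapts Lemma 1 of Kleinberg, Waggoner and Weyl (2016).

**Lemma 1.** *Under any strategy in any mechanism, the expected consumption utility of type $u$, net of search costs, is at most $\underline U(u)+\mathbb E[X\theta(u)]$. Equality holds if and only if, almost surely:*

*(i) every inspected $j$ with $\varepsilon_j>r_j$ is consumed; and*

*(ii) when $X=0$, the capped value of the consumed option equals $(\gamma u+W)^+$, where the capped value is $\gamma u+\kappa_j$ for alternative $j$ and zero for nothing.*

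*Weitzman's rule satisfies (i) and (ii), so $\underline U(u)$ is the value of searching alone.*

Consider the following *clock auction*, in which customer $i$ has a premium $p_i\ge0$ and a limit $b_i\in[0,1]$. A clock price $\beta$ rises from zero. At each price the active customers take turns in a fixed order. On his turn a customer may inspect and may exit, and he must exit if the clock has reached his limit. Everyone has a turn at price zero. After that, the auction closes as soon as at most $m$ customers are active. Each of them receives a unit and pays $\beta+p_i$.

A customer bids *straightforwardly* if he acts as follows on each turn. Let $y\ge0$ be the best outside utility in hand. While $y<u-p-\beta$ and the highest remaining index is at least $u-p-\beta$, he inspects the alternative with that index. He exits if $y\ge u-p-\beta$. After any exit he completes Weitzman's rule, and if he wins he consumes the unit.

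This auction can be run in finitely many rounds. The clock need only stop at zero, at the limits, and at prices that customers request, one at a time, in order to inspect or exit. It suffices to allow each customer $|J|+1$ requests.

Let $\beta_i$ be the $m$th highest price at which a rival of $i$ would exit, with $\beta_i=0$ if $n\le m$. We write $z\succ\beta_i$ if $z>\beta_i$, or if $z=\beta_i>0$ and $i$'s turn comes after that of the rival whose exit leaves $m-1$ rivals.

**Lemma 2.** *(a) A straightforward customer who has not yet won exits at price $\big((\theta(u)-p)\wedge b\big)^+$.*

*(b) Suppose the rivals of $i$ bid straightforwardly, and condition on their terms, valuations and shocks. Then straightforward bidding is optimal for $i$ and yields*
$$\underline U_i(u_i)+\mathbb 1_{\{b_i\succ\beta_i\}}\,\mathbb E\big(\theta_i(u_i)-p_i-\beta_i\big)^+ .$$
*He wins if and only if $(\theta_i(u_i)-p_i)\wedge b_i\succ\beta_i$, and he then pays $\beta_i+p_i$.*

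Let $\Sigma_m(z_1,\dots,z_n)$ be the largest sum of at most $m$ of the numbers $z_i$, the empty sum included.

**Proposition 1.** *With $p_i=0$ and $b_i=1$ for all $i$, straightforward bidding is an equilibrium of the clock auction. It attains the total surplus $\mathbb E\big[\sum_i\underline U_i(u_i)+\Sigma_m(\theta_1,\dots,\theta_n)\big]$, which is the most that a planner who observes and directs all search can attain.*

## 4. Optimal Mechanism

We first define ironed virtual values. We then show that they bound the revenue of every mechanism, and finally construct a mechanism that attains the bound.

### 4.1. Ironed Virtual Values

Let $Y(u)=\theta(u)-p(u)$. The first-order approach assigns the customer the virtual value
$$Y(u)-\gamma h(u)\,\mathbb 1_{\{\text{search fails}\}}. \tag{1}$$
As the search outcome worsens, (1) rises with $\theta(u)$ and then drops by $\gamma h(u)$ at failure. The drop occurs because the willingness to pay of a customer with no alternative moves one for one with $u$, rather than at rate $1-\gamma$.

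For $\beta,t\in[0,1]$ define
$$\Delta(u,\beta)=\mathbb E_W\big(Y(u)-\beta\big)^+-\gamma h(u)\pi(u),$$
$$R(t,\beta)=\int_t^1\Delta(u,\beta)\,dF(u),\qquad \Pi(\beta)=\max_{t\in[0,1]}R(t,\beta).$$
One may think of $\Pi(\beta)$ as the profit of a monopolist with unit cost $\beta$ who sells options to the types above a cutoff $t$. Let $t(\beta)$ be the largest maximizer. The *bidding limit* and the *ironed virtual value* are
$$b(u)=\sup\{\beta\in[0,1]:t(\beta)\le u\},\qquad B=Y(u)\wedge b(u), \tag{2}$$
with $\sup\emptyset=0$. Thus $b(u)$ is the highest cost at which the monopolist would still contract with type $u$. It is increasing in $u$.

**Lemma 3.** *(a) For every $\beta\in[0,1]$,*
$$\mathbb E(B-\beta)^+=\Pi(\beta)=\mathbb E\big[\mathbb 1_{\{b(u)>\beta\}}\Delta(u,\beta)\big].$$
*For $\beta>0$ the last equality also holds with $\{b(u)\ge\beta\}$.*

*(b) For every $t$, $\int_t^1\Delta(u,b(u))\,dF(u)\le0$.*

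*(c) If $F$ has an increasing failure rate, then $\Delta(u,b(u))\le0$ for all $u$, with equality for almost every $u$ such that $b(u)>0$.*

In case (c), a positive limit therefore solves
$$\mathbb E_W\big(Y(u)-b(u)\big)^+=\gamma h(u)\pi(u)$$
for almost every $u$. The limit cuts off just enough virtual value to offset the expected drop in (1). It never binds if $\gamma=0$ or if search cannot fail.

### 4.2. A Revenue Upper Bound

The next lemma is the central step. It does not use Assumption 1.

**Lemma 4.** *Fix any mechanism and equilibrium, and a customer with $\gamma>0$. For types with $\pi(u)>0$, let $q(u)=\mathbb P(X=1\mid u,\text{ search fails})$. Outside a countable set of such types:*

*(a) $\mathbb P\big(X=1\mid u,\theta(u)\big)\le q(u)$ almost surely;*

*(b) if $\gamma=1$, then $q$ is increasing in $u$.*

Part (a) permits ironing across search outcomes. Part (b) permits ironing across valuations as well, which is why price search requires no regularity condition.

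**Proposition 2.** *Under Assumption 1, the revenue of every mechanism is at most*
$$\bar\Phi=\mathbb E\,\Sigma_m(B_1,\dots,B_n).$$

### 4.3. Implementation

From now on $\beta_i$ is the threshold generated by the rivals' exit prices $B_k^+$, $k\ne i$. For customer $i$, define
$$\xi(u,\tilde u)=\mathbb E\Big[\mathbb 1_{\{b(\tilde u)\succ\beta_i,\ \theta(u)>p(\tilde u)+\beta_i\}}\big(1-\gamma+\gamma\mathbb 1_{\{\gamma u+W\le0\}}\big)\Big],$$
$$D(u)=\int_0^u\big[\xi(\nu,u)-\xi(\nu,\nu)\big]\,d\nu. \tag{3}$$

**Theorem 1.** *In the model of Section 3, under Assumption 1, the following mechanism $\mathcal M^*$ is optimal and earns $\bar\Phi$.*

*(a) Before searching, each customer $i$ privately selects a contract from the menu*
$$\{(D_i(u),\,p_i(u),\,b_i(u)):u\in[0,1]\}$$
*and pays the nonrefundable deposit $D_i(u)$.*

*(b) The seller runs the clock auction with the selected premiums and limits.*

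*It is an equilibrium for every customer to select the contract for his own valuation and bid straightforwardly. The units then go to the customers with the $m$ highest positive values of $B_i$. The deposit is nonnegative and increasing in $u$, the limit is increasing, and the premium is decreasing.*

A contract with a zero limit is free and amounts to staying out. After paying his deposit, a customer may leave at any time at no charge.

## 5. Properties of the Optimal Mechanism

### 5.1. What Every Optimal Mechanism Must Do

In $\mathcal M^*$, customer $i$ does not inspect alternative $j$ before the clock reaches
$$\hat\beta_{ij}=\big((1-\gamma_i)\lambda_i(u_i)-r_{ij}\big)\wedge b_i(u_i).$$
Every optimal mechanism must reproduce both the allocation and this restraint on search.

**Proposition 3.** *Under Assumption 1, in any mechanism and equilibrium with revenue $\bar\Phi$, almost surely:*

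*(a) $X_i=1$ if $B_i>\beta_i$, and $X_i=0$ if $B_i<\beta_i$;*

*(b) customer $i$ inspects an alternative $j$ with $s_{ij}>0$ only if $\beta_i\ge\hat\beta_{ij}$.*

The threshold $\beta_i$ depends on the rivals' search outcomes. By part (b), it must be certain that this threshold is high enough before customer $i$ spends anything on $j$. A rising clock provides that certainty.

### 5.2. The Effect of Search Opportunities

Let $Z=-W$, which under price search is the effective outside price. Let $t_0(\beta)=\inf\{t\in[0,1]:t-p(t)\ge\beta\}$.

**Proposition 4.** *Under Assumption 1,*
$$\Pi(\beta)=\max_{t\in[t_0(\beta),1]}\mathbb E\Big[\mathbb 1_{\{u>t\}}\big((1-\gamma)\lambda(u)+((\gamma t)\wedge Z)-\beta\big)^+\Big]. \tag{4}$$
*The optimal revenue weakly falls when any customer gains an alternative or any search cost is reduced.*

By comparison, Hu and Xiao (2025) find that with finite memory the revenue need not be monotone in the search cost.

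### 5.3. Special Cases

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) If $n\le m$, then $\mathcal M^*$ is a menu of American options with strike prices $(1-\gamma)h(u)$, bought by the types with $b(u)>0$. It earns $\sum_i\Pi_i(0)$.*

*(b) If $\gamma=1$, the premium is zero and*
$$\Pi(\beta)=\max_t\ \bar F(t)\,\mathbb E\big((t\wedge Z)-\beta\big)^+,$$
*with largest maximizer $t(\beta)$. If also $n\le m$, it is optimal to make this customer an exploding offer at price $\mathbb E(t(0)\wedge Z)^+$.*

By part (a), the strike prices of Hu and Xiao remain optimal in our model for shocks of either sign. If $\gamma=1$ and no alternative is ever worth buying, then $\Pi(\beta)=\max_t\bar F(t)(t-\beta)$. In that case $b$ is the positive part of Myerson's ironed virtual value, and $\bar\Phi$ is Myerson's revenue.

**Example.** Consider price search with valuations uniform on $[0,1]$. Each customer can costlessly inspect $T$ stores, whose prices are uniform on $[0,1]$. For $t\ge\beta$, the objective in Corollary 1(b) is
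$$(1-t)\,\frac{(1-\beta)^{T+1}-(1-t)^{T+1}}{T+1}.$$
With $k=(T+2)^{1/(T+1)}$, this gives
$$b(u)=\big(1-k(1-u)\big)^+,\qquad \mathbb P(B>\beta)=(1-\beta)^{T+1}/k.$$
The limit is Myerson's $(2u-1)^+$ when there are no stores, and tends to $u$ as $T$ grows. With two customers, one unit and $T=1$, direct integration gives the following revenues.

| Benchmark | Revenue |
|---|---|
| Myerson auction held after search | $8/27-16/405\approx0.257$ |
| Myerson auction held before search | $2/(3\sqrt3)-1/12\approx0.302$ |
| Optimal mechanism $\mathcal M^*$ | $2/(3\sqrt3)-1/15\approx0.318$ |
| First-order bound based on (1) | $5/12-5/64\approx0.339$ |

## 6. Conclusion

When customers search covertly with perfect recall and Assumption 1 holds, the seller should screen valuations before search and allocate units during it. Deposits do the screening, an ascending clock coordinates the search, and bidding limits reduce the rent paid to customers who find nothing. Our proof relies on independence, on known search costs, and on the customer's freedom to resume searching after the sale. We leave open the problems without these assumptions, the case of imperfect recall, and general valuation distributions with $\gamma<1$.

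# Appendices

## A. Proofs

### Proof of Lemma 1

Let $I_j$ and $A_j\le I_j$ indicate that $j$ is inspected and consumed, respectively. The decision to inspect $j$ is made before $\varepsilon_j$ is seen, so $I_j$ is independent of $\varepsilon_j$ and $\mathbb E[I_js_j]=\mathbb E[I_j(\varepsilon_j-r_j)^+]$. Since $\varepsilon_j=\kappa_j+(\varepsilon_j-r_j)^+$, expected utility net of search costs equals
$$\mathbb E\Big[Xu+\sum_jA_j(\gamma u+\kappa_j)\Big]-\sum_j\mathbb E\big[(I_j-A_j)(\varepsilon_j-r_j)^+\big].$$
The last sum is nonnegative and vanishes exactly under (i). Moreover,
$$\sum_jA_j(\gamma u+\kappa_j)\le(1-X)(\gamma u+W)^+,$$
with equality exactly under (ii). This proves the bound and the equality conditions.

If Weitzman's rule finds $\varepsilon_j>r_j$, it stops and takes $j$. The index of $j$ then exceeds everything in hand earlier and is at least every later index. Otherwise $\kappa_j=\varepsilon_j$ for all inspected $j$, and the option taken is worth at least every remaining index. In both cases (i) and (ii) hold. □

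### Proof of Lemma 2

(a) We show that after the inspections at price $\beta$, we have $y\ge u-p-\beta$ if and only if $(\gamma u+W)^+\ge u-p-\beta$. Both inequalities hold if $u-p-\beta\le0$, so suppose $u-p-\beta>0$.

If $\gamma u+\kappa_j\ge u-p-\beta$, then both $v_j$ and the index of $j$ are at least $u-p-\beta$. The inspections therefore cannot end with $y<u-p-\beta$. Conversely, every alternative inspected so far has index at least $u-p-\beta$. Hence $v_j\ge u-p-\beta$ for an inspected $j$ implies $\gamma u+\kappa_j\ge u-p-\beta$.

The customer thus wishes to exit exactly when $\beta\ge\theta(u)-p$. He is forced to exit at $\beta=b$.

(b) By (a), the rivals' exit prices do not depend on what $i$ does. Under any strategy, he can win only if $b_i\succ\beta_i$, and he then pays $\beta_i+p_i\ge0$. By Lemma 1 his payoff is at most
$$\underline U_i(u_i)+\mathbb E\big[X_i(\theta_i(u_i)-p_i-\beta_i)\big],$$
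which is at most the stated expression.

If he bids straightforwardly, (a) gives the stated winning condition. Each inspection during the auction has an index above $y$, so a loser carries out exactly Weitzman's rule. A winner has never seen $\varepsilon_j>r_j$, since that would have made him exit. Hence Lemma 1 holds with equality, and the stated payoff is attained. □

### Proof of Proposition 1

The proof of Lemma 1 also applies to a planner's policy. Summing over customers and using $\sum_iX_i\le m$ gives the upper bound. By Lemma 2 and its proof, straightforward bidding is an equilibrium, satisfies Lemma 1 with equality, and selects the $m$ highest positive $\theta_i$. □

### Proof of Lemma 3

(a) Note that $|\Delta(u,\beta)|\le1+h(u)$ and $\mathbb Eh(u)=\mathbb Eu\le1$. Hence $R$ is continuous and $t(\beta)$ is well defined. For $t<t'$, the difference $R(t,\beta)-R(t',\beta)=\int_t^{t'}\Delta(u,\beta)\,dF(u)$ is decreasing in $\beta$. It follows that $t(\beta)$ is increasing, and therefore
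$$\{b(u)>\beta\}\subseteq\{u\ge t(\beta)\}\subseteq\{b(u)\ge\beta\}.$$
For all but countably many $\beta$ these events agree almost surely. For such $\beta$,
$$\Pi(\beta)=\mathbb E[\mathbb 1_{\{b(u)>\beta\}}\Delta(u,\beta)].$$

The function $\Pi$ is convex and 1-Lipschitz, and $\Pi(1)=0$ because $Y\le1$. Taking limits from the right extends the last identity to all $\beta<1$, and it is trivial at $\beta=1$. Taking limits from the left gives the version with $\{b(u)\ge\beta\}$.

The convex function $R(t(\beta),\cdot)$ touches $\Pi$ from below at $\beta$. Thus, for almost every $\beta$,
$$\Pi'(\beta)=-\mathbb P\big(u\ge t(\beta),\,Y(u)>\beta\big)=-\mathbb P(B>\beta).$$
Integrating from $\beta$ to 1 yields $\Pi(\beta)=\mathbb E(B-\beta)^+$.

(b) For $u\ge t$ we have $b(u)\ge b(t)$, so
$$(Y(u)-b(t))^+-(Y(u)-b(u))^+=(B-b(t))^+.$$
For $u<t$ we have $(B-b(t))^+=0$. Therefore
$$\int_t^1\Delta(u,b(u))\,dF(u)=R(t,b(t))-\mathbb E(B-b(t))^+=R(t,b(t))-\Pi(b(t))\le0,$$
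where the second equality is part (a).

(c) Here $Y$ is increasing and $h\pi$ is decreasing in $u$, so $\Delta(\cdot,\beta)$ is increasing. Suppose $\Delta(u,b(u))>0$. Then $b(u)<1$, and $\Delta(u,\beta)>0$ for some $\beta>b(u)$. Thus $R(\cdot,\beta)$ is strictly decreasing on $[u,1]$, so $t(\beta)\le u$. This contradicts (2).

Next let $u<1$ be a continuity point of $h$ and $\pi$ with $b(u)>0$, and take $\beta<b(u)$. Since $t(\beta)\le u$ is the largest maximizer, $\Delta(u',\beta)>0$ for every $u'>u$. Letting $u'\downarrow u$ and then $\beta\uparrow b(u)$ gives $\Delta(u,b(u))\ge0$. □

Lemma 4 is proved in Appendix B.

### Proof of Proposition 2

Fix a customer. Take $q(u)$ as in Lemma 4, and set $q(u)=1$ if $\gamma=0$ or $\pi(u)=0$. Lemma 4(a) then holds for almost every $u$. When $\gamma=1$, the types with $\pi(u)=0$ lie above all the others, so $q$ remains increasing outside a countable set.

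We first bound the information rent. Let $U(u)$ be the equilibrium payoff. Regard a strategy, including the final consumption choice, as a function of signals and observed shocks. Any type can use it, and its payoff is affine in $u$ with slope in $[0,1]$. Hence $U$ is convex and Lipschitz, and almost everywhere
$$U'(u)=\mathbb P(X=1\mid u)+\gamma\,\mathbb P(\text{an alternative is consumed}\mid u).$$

An optimizing customer consumes nothing only if every inspected $v_j$ and every remaining index is at most zero. In that case search fails. He therefore consumes nothing with probability at most $\mathbb P(X=0,\text{ search fails}\mid u)$. Since $\underline U'(u)=\gamma(1-\pi(u))$ almost everywhere,
$$U'(u)-\underline U'(u)\ge(1-\gamma)\mathbb P(X=1\mid u)+\gamma\pi(u)q(u).$$
Using $U(0)\ge\underline U(0)$ and integrating by parts,
$$\mathbb E[U(u)-\underline U(u)]\ge\mathbb E\big[Xp(u)+\gamma h(u)\pi(u)q(u)\big].$$

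By Lemma 1, the customer's expected payment is at most
$$\begin{aligned}
\mathbb E[X\theta(u)]-\mathbb E[U(u)-\underline U(u)]
&\le\mathbb E\big[XY(u)-\gamma h(u)\pi(u)q(u)\big]\\
&=\mathbb E[XB]+\mathbb E\big[X(Y(u)-b(u))^+-\gamma h(u)\pi(u)q(u)\big]\\
&\le\mathbb E[XB]+\mathbb E\big[q(u)\Delta(u,b(u))\big].
\end{aligned}$$
The last inequality follows from Lemma 4(a), because $(Y(u)-b(u))^+$ is a nonnegative function of $(u,\theta(u))$.

The final term is nonpositive. If $F$ has an increasing failure rate, this is Lemma 3(c). If $\gamma=1$, then $q(u)=\int_0^1\mathbb 1_{\{q(u)>z\}}\,dz$, each set $\{q>z\}$ is an upper interval up to a null set, and Lemma 3(b) applies. Revenue is thus at most $\mathbb E\sum_iX_iB_i\le\bar\Phi$. □

### Proof of Theorem 1

We first verify incentives and then compute the revenue. Suppose the rivals of $i$ behave as stated. By Lemma 2(a) their exit prices are $B_k^+$. The threshold $\beta_i$ and the relation $\succ$ are therefore independent of $i$'s valuation and shocks.

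Let type $u$ select contract $\tilde u$. By Lemma 2(b), straightforward bidding is optimal whatever $\tilde u$ is. Before the deposit, his gain over $\underline U(u)$ is
$$G(u,\tilde u)=\mathbb E\big[\mathbb 1_{\{b(\tilde u)\succ\beta_i\}}(\theta(u)-p(\tilde u)-\beta_i)^+\big]=\int_0^u\xi(\nu,\tilde u)\,d\nu.$$
The second equality holds because $\theta(0)\le0$ and $\theta'(\nu)=1-\gamma+\gamma\mathbb 1_{\{\gamma\nu+W\le0\}}$ almost everywhere.

Since $b$ is increasing and $p$ is decreasing, $\xi(\nu,\tilde u)$ is increasing in $\tilde u$. By (3), $D$ is nonnegative and increasing, and
$$G(u,\tilde u)-D(\tilde u)=\int_0^{\tilde u}\xi(\nu,\nu)\,d\nu+\int_{\tilde u}^u\xi(\nu,\tilde u)\,d\nu\le\int_0^u\xi(\nu,\nu)\,d\nu,$$
with equality at $\tilde u=u$. The right side is nonnegative. The stated behavior is thus an equilibrium, and every type is willing to participate. By Lemma 2(b), customer $i$ wins exactly when $B\succ\beta_i$.

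We now turn to revenue. Since $D(u)=G(u,u)-\int_0^u\xi(\nu,\nu)\,d\nu$, integration by parts gives
$$\mathbb ED(u)=\mathbb E\big[\mathbb 1_{\{b(u)\succ\beta_i\}}(Y(u)-\beta_i)^+\big]-\mathbb E\Big[\mathbb 1_{\{b(u)\succ\beta_i,\,Y(u)>\beta_i\}}\big(p(u)+\gamma h(u)\mathbb 1_{\{\text{search fails}\}}\big)\Big].$$
In the auction he pays $\beta_i+p(u)$ on the event $\{B\succ\beta_i\}$, which contains $\{b(u)\succ\beta_i,\,Y(u)>\beta_i\}$. His total expected payment is therefore at least
$$\begin{aligned}
\mathbb E\big[\mathbb 1_{\{b(u)\succ\beta_i\}}\Delta(u,\beta_i)\big]+\mathbb E\big[\beta_i\mathbb 1_{\{B\succ\beta_i\}}\big]
&=\mathbb E(B-\beta_i)^++\mathbb E\big[\beta_i\mathbb 1_{\{B\succ\beta_i\}}\big]\\
&=\mathbb E\big[B\,\mathbb 1_{\{B\succ\beta_i\}}\big],
\end{aligned}$$
where the first equality applies Lemma 3(a) conditionally on the rivals. Summing over customers gives revenue at least $\bar\Phi$. Proposition 2 completes the proof. □

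### Proof of Proposition 3

If revenue equals $\bar\Phi$, every inequality in the proof of Proposition 2 is tight. In particular $\sum_iX_iB_i=\Sigma_m(B_1,\dots,B_n)$ almost surely, which gives (a).

Conditions (i) and (ii) of Lemma 1 also hold almost surely. If $j$ is inspected and $\varepsilon_j>r_j$, they imply $X_i=0$ and $(\gamma u+W)^+=\gamma u+r_j$. Then $B_i=\hat\beta_{ij}$, and (a) gives $\beta_i\ge\hat\beta_{ij}$.

Thus the event $\{j\text{ is inspected},\ \beta_i<\hat\beta_{ij}\}$ meets $\{\varepsilon_j>r_j\}$ only in a null set. The two events are independent, and the second has positive probability when $s_j>0$. The first is therefore null. □

### Proof of Proposition 4

For $u<t_0(\beta)$ we have $Y(u)\le u-p(u)<\beta$, so $\Delta(u,\beta)\le0$. Hence $t(\beta)\ge t_0(\beta)$.

Fix $t\ge t_0(\beta)$. We show that $R(t,\beta)$ equals the expectation in (4), conditionally on $Z=z$. Note that $Y(u)=(1-\gamma)\lambda(u)+((\gamma u)\wedge z)$, and that search fails when $\gamma u\le z$. If $\gamma=0$ or $z\le\gamma t$, the two integrands agree for every $u>t$.

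Suppose instead that $\gamma>0$ and $z>\gamma t$. The function $(1-\gamma)\lambda(u)=(1-\gamma)u-p(u)$ is increasing, so for $u>t$,
$$Y(u)\ge(1-\gamma)\lambda(u)+\gamma t\ge\lim_{t'\downarrow t}\big(t'-p(t')\big)\ge\beta.$$
The positive parts can thus be dropped on both sides. The claim then follows from the integration by parts
$$\int_t^1\big[((\gamma u)\wedge z)-\gamma h(u)\mathbb 1_{\{\gamma u\le z\}}\big]\,dF(u)=\gamma t\,\bar F(t).$$

Adding an alternative or reducing a search cost lowers $Z$ pointwise, so it lowers $\Pi_i$ by (4). Finally,
$$\Sigma_m(B_1,\dots,B_n)=(B_i-\beta_i)^++\Sigma_m(B_{-i}).$$
By Lemma 3(a), $\bar\Phi=\mathbb E\,\Pi_i(\beta_i)+\mathbb E\,\Sigma_m(B_{-i})$, which falls with $\Pi_i$. □

### Proof of Corollary 1

(a) If $n\le m$, the auction closes at price zero. A positive limit is then an option to buy at price $p(u)$, and $\bar\Phi=\sum_i\mathbb EB_i^+=\sum_i\Pi_i(0)$.

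(b) With $\gamma=1$ we have $p=0$ and $t_0(\beta)=\beta$. By the preceding proof, $R(t,\beta)=\bar F(t)\,\mathbb E((t\wedge Z)-\beta)^+$ for $t\ge\beta$, and the right side is zero for $t<\beta$. This gives the formula and the maximizer.

A unit received before search is worth $\mathbb E(u\wedge Z)^+$ to type $u$, which is increasing in $u$. All types above $t(0)$ are therefore willing to accept the exploding offer, and it earns $\Pi(0)$. □

## B. Proof of Lemma 4

We write the customer's problem as a dynamic program and establish a convexity property of its value function. We then use the slopes of that function to bound the probability of consumption, and finish with a coupling.

### B.1. The Customer's Dynamic Program

Fix the rivals' strategies, and subtract $\gamma u$ from all of the customer's consumption utilities. The seller's product is then worth $a=(1-\gamma)u$, alternative $j$ is worth $\varepsilon_j$, and consuming nothing is worth $w=-\gamma u$. Search fails when $W\le w$, and $\theta(u)=a-(W\vee w)$.

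A state $(\eta,S,y)$ consists of the history $\eta$ of his signals and messages, the set $S$ of uninspected alternatives, and the best outside value $y$ in hand. Initially $S=J$ and $y=w$. His information is independent of everyone else's and affects them only through his messages. The law of his next signal therefore depends only on $\eta$ and on the message he sends. We treat the first signal as the response to an empty message, and his allocation and payment as a last signal.

Let
$$\phi_S(y)=\mathbb E\big[y\vee\max_{j\in S}\kappa_j\big].$$
By the argument of Lemma 1, this is the value of searching $S$ with $y$ in hand. When the mechanism ends with payment $z$, the value $V(\eta,S,y)$ is $\phi_S(y\vee a)-z$ if he holds a unit and $\phi_S(y)-z$ otherwise. At earlier states,
$$V(\eta,S,y)=\sup_{\mu}\mathbb E\big[V(\eta',S,y)\mid\eta,\mu\big]\ \vee\ \max_jO_j(y), \tag{B.1}$$
where
$$O_j(y)=\mathbb E\,V(\eta,S\setminus j,\,y\vee\varepsilon_j)-s_j.$$
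Here $\mu$ ranges over messages, $\eta'$ is the next history, and $j$ ranges over the members of $S$ that may currently be inspected.

We use the standard fact that, in a finite-horizon Borel model with bounded rewards, the value function is universally measurable and satisfies the Bellman equation (Bertsekas and Shreve 1978, Chapter 8). Summing the expected shortfalls in (B.1) shows that an optimal strategy attains the maximum at every step almost surely.

The function $V$ is increasing and 1-Lipschitz in $y$. It is also increasing in $S$, because an alternative can be ignored.

### B.2. Convexity in the Value of Search

Let $y_0$ be the essential infimum of $W$. On $(y_0,\infty)$, the function $\phi_S$ has positive left and right derivatives, the latter being
$$H_S(y)=\prod_{j\in S}\mathbb P(\kappa_j\le y).$$
Call a function $g$ *$S$-convex* if, on $(y_0,\infty)$, it is a convex function of $\phi_S$ with slopes in $[0,1]$. Equivalently, $g$ is Lipschitz there and $g'=\rho H_S$ almost everywhere, for some increasing $\rho$ with values in $[0,1]$. We call $\rho$ the *ratio* of $g$. The first description shows that $S$-convexity is preserved by suprema, expectations and the addition of constants.

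**Lemma B1.** *For every $(\eta,S)$, the function $V(\eta,S,\cdot)$ is $S$-convex. Moreover, for each $j$ that may be inspected, there is an $S$-convex function $\tilde O_j$ with the same ratio as $V(\eta,S\setminus j,\cdot)$ such that*
$$O_j\le\tilde O_j\le V(\eta,S,\cdot).$$

*Proof.* We use induction on the number of remaining rounds plus $|S|$. At the end of the mechanism the claim holds because $\phi_S(y\vee a)=\phi_S(y)\vee\phi_S(a)$. At an earlier state, the first term of (B.1) is $S$-convex by the induction hypothesis.

For the second term, let $g=V(\eta,S\setminus j,\cdot)$, and let $\rho$ be its ratio. Define
$$d_j=s_j-\mathbb E\big[g(r_j\vee\varepsilon_j)-g(r_j)\big],\qquad \tilde O_j(y)=\mathbb E\,g(y\vee\kappa_j)-d_j.$$
We have $d_j\ge0$, because $g$ is 1-Lipschitz and $\mathbb E(\varepsilon_j-r_j)^+=s_j$.

For $y\le r_j$, the identity
$$g(y\vee\varepsilon_j)=g(y\vee\kappa_j)+g(r_j\vee\varepsilon_j)-g(r_j)$$
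gives $\tilde O_j(y)=O_j(y)\le V(\eta,S,y)$. For $y>r_j$,
$$O_j(y)=g(y)+\mathbb E\big(g(\varepsilon_j)-g(y)\big)^+-s_j\le g(y)-d_j=\tilde O_j(y)\le V(\eta,S,y).$$
The first inequality uses $g(y)\ge g(r_j)$. The second uses $d_j\ge0$ and monotonicity in $S$.

Almost everywhere on $(y_0,\infty)$,
$$\tilde O_j'(y)=\mathbb P(\kappa_j\le y)\,\rho(y)H_{S\setminus j}(y)=\rho(y)H_S(y).$$
So $\tilde O_j$ is $S$-convex with ratio $\rho$. Since $O_j\le\tilde O_j\le V(\eta,S,\cdot)$, we may replace $O_j$ by $\tilde O_j$ in (B.1). This expresses $V(\eta,S,\cdot)$ as a supremum of $S$-convex functions. □

### B.3. Bounds on the Probability of Consumption

Write $\rho^-(\eta,S,y)\le\rho^+(\eta,S,y)$ for the left and right limits at $y$ of the ratio of $V(\eta,S,\cdot)$. They equal the one-sided derivatives of $V$ divided by those of $\phi_S$.

If a function touches $V$ from below at $y$, its left derivative there is at least that of $V$, and its right derivative is at most that of $V$. For a message $\mu$ that is optimal at $(\eta,S,y)$ with $y>y_0$, bounded convergence therefore gives
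$$\begin{aligned}
\rho^-(\eta,S,y)&\le\mathbb E[\rho^-(\eta',S,y)\mid\eta,\mu],\\
\rho^+(\eta,S,y)&\ge\mathbb E[\rho^+(\eta',S,y)\mid\eta,\mu].
\end{aligned} \tag{B.2}$$
If inspecting $j$ is optimal, then $\tilde O_j$ touches $V$ at $y$, and Lemma B1 gives
$$\begin{aligned}
\rho^-(\eta,S,y)&\le\rho^-(\eta,S\setminus j,y)\le\rho^-(\eta,S\setminus j,y\vee\varepsilon_j),\\
\rho^+(\eta,S,y)&\ge\rho^+(\eta,S\setminus j,y).
\end{aligned} \tag{B.3}$$

Now fix $u>0$ with $\pi(u)>0$, such that $w=-\gamma u$ is neither an atom of any $\kappa_j$ nor equal to any $r_j$. Since $\gamma>0$, this excludes only countably many of the types in Lemma 4. We have $y_0<w<a$.

Condition on the whole vector $\varepsilon$ of the customer's shocks. This does not change the law of the next signal given the history and message. By (B.2) and (B.3), $\rho^-$ is a bounded submartingale along equilibrium play, for almost every $\varepsilon$.

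At the end of the mechanism, $\rho^-=1$ if he holds no unit and $\rho^-=\mathbb 1_{\{y>a\}}$ if he holds one. In both cases $\rho^-\le1-X$. At any state reached, it follows that
$$\mathbb P(X=0\mid\varepsilon,\text{ play so far})\ge\rho^-(\eta,S,y). \tag{B.4}$$

Next suppose that search fails under $\varepsilon$. We claim that $y$ stays equal to $w$, both during and after the mechanism. There are three kinds of alternative.

- If $r_j>w$, then $\kappa_j\le w$ implies $\varepsilon_j\le w$.
- If $r_j<w$ and $s_j=0$, then $\varepsilon_j\le r_j<w$ almost surely.
- If $r_j<w$ and $s_j>0$, then $j$ is never inspected. Inspecting it rather than ignoring it gains at most $\mathbb E(\varepsilon_j-w)^+-s_j<0$.

Hence, by (B.2) and (B.3), $\rho^+$ is a supermartingale under such $\varepsilon$. Since $w<a$, the customer consumes a unit whenever he holds one, and so $\rho^+=1-X$ at the end. Therefore, when search fails,
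$$\mathbb P(X=0\mid\varepsilon,\text{ play so far})\le\rho^+(\eta,S,w). \tag{B.5}$$

### B.4. Completing the Proof

(a) Construct a second vector $\varepsilon^\circ$ as follows. If $\kappa_j\le w$, put $\varepsilon_j^\circ=\varepsilon_j$. Otherwise draw $\varepsilon_j^\circ$ independently from the law of $\varepsilon_j$ given $\kappa_j\le w$. Because the shocks are independent, $\varepsilon^\circ$ has the law of $\varepsilon$ given failure. It is also independent of $(\kappa_j\vee w)_{j\in J}$, and hence of $\theta(u)$.

Run the equilibrium once with $\varepsilon$ and once with $\varepsilon^\circ$, holding all other randomness fixed. Let $X$ and $X^\circ$ be the two outcomes, and condition on $(\varepsilon,\varepsilon^\circ)$. The runs coincide until the customer first inspects some $j$ with $\kappa_j>w$.

If the mechanism ends before such an inspection, both runs have the same allocation. A unit is always consumed in the second run, so $X\le X^\circ$.

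Otherwise, just after that inspection, the two states are $(\eta,S,\varepsilon_j)$ and $(\eta,S,w)$. They have the same $(\eta,S)$, and $\varepsilon_j>w$. Conditionally on play up to that point,
$$\mathbb P(X=0)\ge\rho^-(\eta,S,\varepsilon_j)\ge\rho^+(\eta,S,w)\ge\mathbb P(X^\circ=0).$$
The three inequalities are (B.4), monotonicity of the ratio, and (B.5).

Combining the cases gives $\mathbb E[X\mid\varepsilon,\varepsilon^\circ]\le\mathbb E[X^\circ\mid\varepsilon^\circ]$. Taking expectations given $\theta(u)$, which is independent of $\varepsilon^\circ$, yields
$$\mathbb E[X\mid\theta(u)]\le\mathbb EX^\circ=q(u).$$

(b) If $\gamma=1$, then $a=0$ for every type. All types thus share the same function $V$ and differ only in their starting point $w=-u$. Let $\rho_0$ be the ratio at the initial history. By (B.4) and (B.5),
$$\rho_0^-(-u)\le1-q(u)\le\rho_0^+(-u).$$
For two nonexcluded types $u<u'$, we conclude that
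$$1-q(u')\le\rho_0^+(-u')\le\rho_0^-(-u)\le1-q(u). \qquad\square$$

## C. Verifiable Search

This appendix shows that Theorem 1 can fail if the seller can verify that an inspection took place, even without seeing its outcome.

Let $n=m=1$ and $\gamma=1$, and let $u$ be uniform. Each of two stores independently quotes $L=1/8$ or $2$ with equal probability, and an inspection costs $s=1/32$. Then $Z=3/16$ with probability $3/4$, and $Z=2$ otherwise. By Corollary 1(b), $\mathcal M^*$ is an exploding offer accepted by the types above $t(0)=7/32$.

Now add a second contract. The customer pays $s/2$, inspects the first store, and then chooses one of two continuations:

- (A) He inspects the second store and is reimbursed $s$.
- (B) He pays $sL$ for a lottery, resolved at once, that delivers the product with probability $s$.

Consider a type $u\ge3/16$, for whom searching until he finds the price $L$ is optimal on his own. After the quote $L$, both continuations give him zero gain. After the quote $2$, (A) gives him a gain of $s$ and (B) gives less. His net gain from the contract is therefore zero. Lower types cannot gain either, because the payoff from the contract is increasing in $u$ and equals zero at $u=3/16$.

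It is thus an equilibrium for the types in $(3/16,7/32)$ to take the new contract, choosing (B) after the quote $L$ and (A) otherwise, while all other types behave as before. The seller earns an additional $sL/2$ in expectation from each of these types, so her revenue exceeds $\bar\Phi$. By paying for a second inspection she identifies customers who have found nothing, and sells only to the others. Lemma 4 rules this out when search is covert.
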